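# The Optimal HyperCube Loss of a Balanced Tensor Measures Its Distance to Semisimple Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube objective is known to single out group tables among Latin squares. We determine what it detects when the target need not be a table. Call a complex $n\times n\times n$ tensor *balanced* if its slices in each direction are orthogonal with squared norm $n$. We show that every exact factorization of a balanced tensor, at any width, costs at least $3n^2$. This floor is attained precisely by the multiplication tensors of semisimple associative algebras, written in orthonormal bases. Moreover, for a fixed regularization weight $\lambda\le 1/10$ and unrestricted width, the optimal training loss exceeds its floor by the squared distance from the target to the nearest such tensor, up to constants independent of $n$. The distance allows a separate isometry on each index and a change of dimension. The main step is a dimension-free stable form of Wedderburn's theorem, with the optimal linear rate.

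## 1. Introduction

A continuous objective that discovers algebra should do more than recognize exact examples in a discrete list. Its value should indicate how far the data are from an algebraic law, even when they are noisy or written in an unknown basis.

Huh (2025) introduced the HyperCube model and conjectured that, on a group table, it is minimized by the regular representation. Huh and Jeong split the objective into a base term and a misalignment term, and proposed that alignment is what enforces associativity. Huh, Horesh and Jeong (2025) then proved the conjecture. They showed that a Latin square attains the floor $3n^2$ exactly when it is isotopic to a group, and otherwise misses it by an unspecified amount depending on $n$. These arguments work cell by cell on the support of a $0/1$ table.

This paper removes the table. For fully observed balanced targets, we prove that the structures preferred by HyperCube are the semisimple algebras, and that its optimal regularized loss measures the squared distance to them (Theorem 1). The proof has two parts. First, near-optimality forces approximate alignment, and alignment makes the span of the target's slices almost closed under triple products. Second, such a tensor is close to a direct sum of matrix multiplication tensors (Theorem 2). Both parts have linear, dimension-free error bounds.

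Several earlier results are close to the second part. For Latin squares, our measure of non-associativity reduces to the cuboctahedron count studied by Gowers and Long (2020). Kitaev (2025) proved dimension-free stability of finite-dimensional $C^*$-algebras when the axioms hold approximately in operator norm, for all elements. Our hypothesis is only an average, and includes no unit or involution. We borrow his plan of alternating enlargement with error reduction. Section 5.2 follows the strategy of Kun's (2016) expander decomposition, which Alekseev, Liu and Thom (2026) carried over to matrix ultraproducts with spectral gap. Allowing the dimension to change follows Gowers and Hatami (2017).

## 2. Setup and notation

Without a subscript, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the unnormalized Frobenius norm and inner product. We write $\|\cdot\|_\infty$ for the operator norm. Constants in $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise.

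A parameter $\Theta=(A,B,C)$ of *width* $N$ consists of three families of $n$ complex $N\times N$ matrices. Put $\tau=\frac1N\operatorname{Tr}$ and $\|X\|_2^2=\tau(X^\dagger X)$. The output, the objective and the training loss for a target $\delta$ are

$$f(\Theta)_{abc}=\tau(A_aB_bC_c),$$

$$\mathcal H(\Theta)=\sum_{a,b}\|A_aB_b\|_2^2+\sum_{b,c}\|B_bC_c\|_2^2+\sum_{c,a}\|C_cA_a\|_2^2,$$

$$\mathcal L_\lambda(\Theta)=\|f(\Theta)-\delta\|^2+\lambda\mathcal H(\Theta).$$

A 3-tensor is **contractive** if its three flattenings have operator norm at most $1$. A target $\delta\in\mathbb C^{n\times n\times n}$ is **balanced** if the three $n\times n^2$ flattenings of $T=\delta/\sqrt n$ have orthonormal rows. Latin squares are balanced, and remain so after arbitrary phases are attached to their cells or the three bases are rotated. So are the suitably scaled structure constants of compact simple Lie algebras.

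By Wedderburn's theorem, a semisimple complex algebra is a sum of matrix algebras, described by a finite list $\mathbf d=(d_s)$ of sizes. Its dimension is $m(\mathbf d)=\sum_sd_s^2$. Its normalized multiplication tensor $M_{\mathbf d}$ has the nonzero entries

$$(M_{\mathbf d})_{(s,i,j),(s,j,k),(s,k,i)}=d_s^{-1/2},\qquad 1\le i,j,k\le d_s .$$

Its flattenings have orthonormal rows, and $\|M_{\mathbf d}\|^2=m(\mathbf d)$. The Fourier transform takes a group table to $\sqrt n\,M_{\mathbf d}$, where $\mathbf d$ lists the degrees of the irreducible representations.

For contractive $T$, define

$$\operatorname{err}(\mathbf d)=m(\mathbf d)-\max_{\|U_i\|_\infty\le1}\Re\langle T,(U_1\otimes U_2\otimes U_3)M_{\mathbf d}\rangle ,$$

$$\operatorname{dist}(T)^2=\min_{\mathbf d}\big(\|T\|^2-m(\mathbf d)+2\operatorname{err}(\mathbf d)\big).$$

The empty list is allowed. Padding $T$ with zeros changes neither quantity, and lets us dilate the $U_i$ to isometries. Thus $\operatorname{dist}(T)$ is the Frobenius distance from $T$ to the nearest isometrically embedded $M_{\mathbf d}$.

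By duality of the operator and nuclear norms, the maximum above is at most $m(\mathbf d)$, so $\operatorname{err}\ge0$. If $T=\delta/\sqrt n$ with $\delta$ balanced, the maximum is also at most $n$. The optimal list then satisfies

$$|m(\mathbf d)-n|\le\operatorname{dist}(T)^2\le n. \tag{1}$$

Finally, let $K_c$ be the slice $(K_c)_{ba}=T_{abc}$, and define the **defect**

$$\operatorname{def}(T)=\|T\|^2-\sum_{c_1,\dots,c_4}\big|\operatorname{Tr}(K_{c_1}K_{c_2}^\dagger K_{c_3}K_{c_4}^\dagger)\big|^2 .$$

It is invariant under isometries on each index, additive over direct sums, and zero on every $M_{\mathbf d}$. Our goal is the following pair of theorems.

**Theorem 1 (What HyperCube Measures)** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\delta$ be balanced, $T=\delta/\sqrt n$, and $\Delta=n\operatorname{dist}(T)^2$.*

*(a) Every exact factorization, of any width, has $\mathcal H\ge3n^2+c_0\Delta$. The value $3n^2$ is attained if and only if $\delta=\sqrt n\,(U_1\otimes U_2\otimes U_3)M_{\mathbf d}$ for some $\mathbf d$ and unitaries $U_i$. In that case the regular representation attains it at width $n$.*

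*(b) Let $0<\lambda\le\frac1{10}$ and $\ell_\lambda=\min_{x\in\mathbb R}\big[(1-x)^2+3\lambda|x|^{4/3}\big]$. With the infimum taken over all widths,*

$$c_0\lambda\Delta\le\inf_\Theta\mathcal L_\lambda(\Theta)-\ell_\lambda n^2\le C_0\Delta .$$

*Width at most $2n$ suffices for the upper bound.*

*(c) $c_0\Delta\le n\operatorname{def}(T)\le C_0\Delta$.*

**Theorem 2 (Stable Wedderburn Theorem)** *Every contractive tensor $T$, of any finite shape, satisfies $\operatorname{dist}(T)^2\lesssim\operatorname{def}(T)$.*

By Theorem 1(c), the linear rate in Theorem 2 cannot be improved.

## 3. Lower Bound and Approximate Alignment

In this section $T=\delta/\sqrt n$ with $\delta$ balanced.

### 3.1. The Floor

For a family $X=(X_a)$ of $N\times N$ matrices, put $|X|=(\sum_aX_a^\dagger X_a)^{1/2}$ and $\|X\|_p=\tau(|X|^p)^{1/p}$. Let $X^\dagger$ be the family $(X_a^\dagger)$. Define

$$\Lambda(X,Y,Z)=\sum_{a,b,c}\overline{T_{abc}}\,\tau(X_aY_bZ_c).$$

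Contractivity and Cauchy–Schwarz give $|\Lambda|\le\|X\|_\infty\|Y\|_2\|Z\|_2$, together with its two cyclic variants. These are Schatten norms of block columns, so multilinear complex interpolation applies (Bergh and Löfström, 1976, Theorem 4.4.1): the bound persists at convex combinations of the reciprocal exponents. Hence

$$|\Lambda(X,Y,Z)|\le\|X\|_3\|Y\|_3\|Z\|_3. \tag{2}$$

The objective controls only products of slices. A cyclic version of the transform of Aluthge (1990) converts this into control of each family.

**Lemma 3 (Balancing)** *For every $\Theta$ there is $(\tilde A,\tilde B,\tilde C)$ with the same output and $\|\tilde A\|_4^4+\|\tilde B\|_4^4+\|\tilde C\|_4^4\le\mathcal H(\Theta)$. Consequently*

$$|\langle T,f(\Theta)\rangle|\le(\mathcal H(\Theta)/3)^{3/4}. \tag{3}$$

**Proof** Take polar decompositions $A_a=U_a|A|$, $B_b=V_b|B|$, $C_c=W_c|C|$ with $|U|=|V|=|W|=1$. Set

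$$\tilde A_a=|C|^{1/2}U_a|A|^{1/2},\quad\tilde B_b=|A|^{1/2}V_b|B|^{1/2},\quad\tilde C_c=|B|^{1/2}W_c|C|^{1/2}.$$

The output is unchanged. The map $\psi(x)=\sum_bV_b^\dagger xV_b$ is unital and completely positive. Using $\tau(xyxy)\le\tau(x^2y^2)$ for Hermitian $x,y$, and then the Kadison–Schwarz inequality,

$$\|\tilde B\|_4^4=\tau\big((|B|\psi(|A|))^2\big)\le\tau\big(|B|^2\psi(|A|^2)\big)=\sum_{a,b}\|A_aB_b\|_2^2 .$$

Add the cyclic variants. Then (3) follows from (2), $\|\cdot\|_3\le\|\cdot\|_4$ and AM–GM. ■

### 3.2. Alignment Controls the Defect

**Proposition 4 (Near-Optimality Implies Small Defect)** *If $\mathcal H(\Theta)\le3$, $\Re\langle T,f(\Theta)\rangle\ge1-\varepsilon$ and $\|nf(\Theta)-T\|^2\le\varepsilon n$, then $\operatorname{def}(T)\lesssim\varepsilon n$.*

**Proof** Replace $\Theta$ by the triple from Lemma 3. Write it in polar form as $A=U(1+\alpha)$, $B=V(1+\beta)$, $C=W(1+\gamma)$, with $|U|=|V|=|W|=1$.

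*1. Norms.* By (2) and AM–GM, $\|A\|_3^3+\|B\|_3^3+\|C\|_3^3\ge3-3\varepsilon$. For $x\ge0$,

$$3x^4-4x^3+1=(x-1)^2(3x^2+2x+1)\ge\max(|x-1|^2,|x-1|^3).$$

Apply this to $|A|,|B|,|C|$ and add. We get $\|\alpha\|_2^2,\|\alpha\|_3^3\le12\varepsilon$, and likewise for $\beta$ and $\gamma$. Also $\tau(\alpha+\beta+\gamma)\le0$, because $4(x-1)\le x^4-1$.

*2. Alignment.* Let $\Re\Lambda(U,V,W)=1-\varepsilon'$. Put $\hat U_a=\sum_{b,c}\overline{T_{abc}}V_bW_c$, and define $\hat V,\hat W$ cyclically. Then $\|\hat U\|_\infty\le1$, so $\|\hat U-U^\dagger\|_2^2\le2\varepsilon'$. Therefore

$$\Lambda(U\alpha,V,W)=\tau(\alpha)+O(\sqrt{\varepsilon\varepsilon'}).$$

Expand $\Lambda(A,B,C)$ into eight terms. Those containing at least two of $\alpha,\beta,\gamma$ are $O(\varepsilon)$. Thus $\varepsilon'\lesssim\varepsilon+\sqrt{\varepsilon\varepsilon'}$, which gives $\varepsilon'\lesssim\varepsilon$.

For families with the same free indices, write $X\approx Y$ if $\|X-Y\|_2^2\lesssim\varepsilon$. We obtain the alignment equations

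$$U_aV_b\approx\sum_cT_{abc}W_c^\dagger,\qquad V_bW_c\approx\sum_aT_{abc}U_a^\dagger,\qquad W_cU_a\approx\sum_bT_{abc}V_b^\dagger. \tag{4}$$

Indeed, in each case both sides have norm one and real inner product $1-\varepsilon'$.

*3. Almost full rank.* Define $G:\mathbb C^n\to(\mathbb C^{N\times N},\|\cdot\|_2)$ by $Ge_b=\sqrt n\,V_b^\dagger$. Let $P$ be the spectral projection of $G^\dagger G$ for $[0,\frac14]$, and let $k$ be its rank. Letting $P$ act on the index $b$, we have $\|PV\|_2^2\le k/4n$ and $\|PT\|^2=k$. The third hypothesis gives

$$\Re\Lambda(A,PB,C)=\Re\langle PT,f(\Theta)\rangle\ge k/n-\sqrt{\varepsilon k/n}.$$

Now expand the left side. Since $\hat V\approx V^\dagger$, every family $X$ satisfies $|\Lambda(U,PX,W)|\le\|X\|_2(\|PV\|_2+O(\sqrt\varepsilon))$. Use this for $X=PV$ and $X=V\beta$. The terms with only $\alpha$ or only $\gamma$ are $O(\sqrt\varepsilon\|PV\|_2)$, and the rest are $O(\varepsilon)$. Hence $k/n\le k/4n+O(\sqrt{\varepsilon k/n}+\varepsilon)$, so $k\lesssim\varepsilon n$.

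*4. Closure.* The relation $\approx$ is preserved by adjoints and by contractions acting on the indices. It is also preserved by left multiplication by a family $F$ with $\|F\|_\infty\le1$, and by right multiplication when $\|F^\dagger\|_\infty\le1$, where $F$ carries a new index.

Clip the singular values of the block row $(U_a)$ at $1$, obtaining $U'$. This multiplies all $U_a$ on the left by one contraction, so $\|U'\|_\infty,\|U'^\dagger\|_\infty\le1$. Moreover $U'\approx U$, since $U'$ is the nearest contractive block row and $\hat U^\dagger$ is another. Do the same for $V$ and $W$. The clipped families satisfy (4), and we use them in the next two displays.

Three applications of (4) give

$$W_{c_1}W_{c_2}^\dagger W_{c_3}U_a\approx\sum_b(K_{c_1}K_{c_2}^\dagger K_{c_3})_{ba}V_b^\dagger .$$

Alternatively, substitute $W_{c_2}^\dagger\approx\sum_{a',b'}\overline{T_{a'b'c_2}}U_{a'}V_{b'}$. Apply (4) to $WU$, to $VW$, and then to the resulting $V^\dagger U^\dagger$. This yields $W_{c_1}W_{c_2}^\dagger W_{c_3}\approx\sum_c\theta_{\mathbf c,c}W_c$, where $\mathbf c=(c_1,c_2,c_3)$. The matrix $\theta$ is composed of flattenings of $T$ and $\overline T$, so it is a contraction. Therefore

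$$W_{c_1}W_{c_2}^\dagger W_{c_3}U_a\approx\sum_{b,c}\theta_{\mathbf c,c}(K_c)_{ba}V_b^\dagger .$$

Put $R_{\mathbf c}=K_{c_1}K_{c_2}^\dagger K_{c_3}-\sum_c\theta_{\mathbf c,c}K_c$. Since $\sum R_{\mathbf c}R_{\mathbf c}^\dagger\le4$, we may return to the unclipped $V$ and conclude that $\sum\|GR_{\mathbf c}\|^2\lesssim\varepsilon n$. By step 3,

$$\sum\|R_{\mathbf c}\|^2\le4\sum\|GR_{\mathbf c}\|^2+4k\lesssim\varepsilon n .$$

The $K_c$ are orthonormal and $\sum\|K_{c_1}K_{c_2}^\dagger K_{c_3}\|^2=n$. So $\operatorname{def}(T)$ is the sum of the squared distances from the triple products to $\operatorname{span}\{K_c\}$. This is at most $\sum\|R_{\mathbf c}\|^2$. ■

## 4. Energy and the Approximate Commutant

From now on $T$ is any contractive tensor, and $\operatorname{def}=\operatorname{def}(T)$. In an algebra, left multiplications commute with right multiplications. This section builds approximate right multiplications from the slices $K_c$.

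### 4.1. The Energy

A **module** is a finite-dimensional Hilbert space $F=F_1\oplus F_2$ with maps $K_c:F_1\to F_2$ such that

$$\rho:=\sum_c\hat K_c^2\le1,\qquad\hat K_c=\begin{pmatrix}0&K_c^\dagger\\K_c&0\end{pmatrix}.$$

The slices of $T$ define a module $H$. Direct sums of modules, such as $\mathbb C^k\otimes H$, are modules. *All maps between modules, including projections, are assumed to have the form $X=X_1\oplus X_2$.* The symbols $K_c,\hat K_c,\rho$ refer to whichever module they act on.

The **energy** of a map measures its failure to intertwine:

$$\begin{aligned}\mathcal E(X)&=\|X\|^2-2\Re\sum_c\langle K_cX_1,X_2K_c\rangle\\&=\mathcal E_0(X)+\tfrac12\|(1-\rho)^{1/2}X\|^2+\tfrac12\|X(1-\rho)^{1/2}\|^2,\end{aligned}$$

where $\mathcal E_0(X)=\frac12\sum_c\|[\hat K_c,X]\|^2$. It is a quadratic form with $0\le\mathcal E(X)=\mathcal E(X^\dagger)\le2\|X\|^2$. For a map between direct sums, it is the sum of the energies of the blocks.

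The range of a projection $p$ is a module with maps $p_2K_cp_1$. Its identity map, its inclusion map and $p$ all have the same energy,

$$\mathcal E(p)=\operatorname{Tr}p-2\sum_c\|p_2K_cp_1\|^2\ge|\operatorname{Tr}p_1-\operatorname{Tr}p_2|. \tag{5}$$

The next lemma collects standard Dirichlet form estimates. Rounding by a random spectral threshold goes back to Connes (1976).

**Lemma 5 (Energy Calculus)**

*(i) Each map $X$ has an operator $\Gamma(X)\ge0$ with $\operatorname{Tr}\Gamma(X)\le\mathcal E(X)$ such that, for all $Y$,*
$$\mathcal E(XY)\le2\operatorname{Tr}(\Gamma(X)YY^\dagger)+2\|X\|_\infty^2\mathcal E(Y).$$

*(ii) If $X$ is Hermitian and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then $\mathcal E(\varphi(X))\le\mathcal E(X)$. For every $X$, $\mathcal E(|X|)\le2\mathcal E(X)$.*

*(iii) If $X\ge0$ and $p_t=\mathbf 1[X^2>t]$, then $\int_0^\infty p_t\,dt=X^2$ and $\int_0^\infty\mathcal E(p_t)\,dt\le\sqrt{2\mathcal E(X)}\,\|X\|$.*

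*(iv) If $X\ge0$ and $P$ is a projection, there is $t\in[0.95,0.96]$ such that $p=\mathbf 1[X>t]$ satisfies*
$$\mathcal E(p)\lesssim\mathcal E(X)+\sqrt{\mathcal E(X)}\,\|X-P\|,\qquad|\operatorname{Tr}p_i-\operatorname{Tr}P_i|\lesssim\|X-P\|^2\quad(i=1,2).$$

*Parts (ii) and (iii) also hold for $\mathcal E_0$.*

**Proof** Part (i) is the Leibniz rule, with $2\Gamma(X)=\sum_c[\hat K_c,X]^\dagger[\hat K_c,X]+X^\dagger(1-\rho)X$.

For Hermitian $X$, take an eigenbasis $\xi_u$ with eigenvalues $x_u$, and give the edge $uv$ the weight $\omega_{uv}=\sum_c|\langle\xi_u,\hat K_c\xi_v\rangle|^2$. Join each $u$ to an extra vertex of value $0$, with weight $1-\sum_v\omega_{uv}$. Every original vertex now has degree one. If $\varphi(0)=0$, then

$$\mathcal E(\varphi(X))=\sum_{\text{edges}}\omega_{uv}(\varphi(x_u)-\varphi(x_v))^2 .$$

Omitting the extra vertex gives $\mathcal E_0$. This proves the first claim of (ii). The second follows by applying it to $\left(\begin{smallmatrix}0&X^\dagger\\X&0\end{smallmatrix}\right)$. In (iii), the second integral is $\sum\omega_{uv}|x_u^2-x_v^2|$, and Cauchy–Schwarz applies.

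For (iv), choose $t$ uniformly. Edges with $|x_u-x_v|\ge0.01$ contribute $O(\mathcal E(X))$. Any other edge is cut with probability at most $100|x_u-x_v|$, and only if both endpoints lie in $[0.94,0.97]$. By the Hoffman–Wielandt inequality there are $O(\|X-P\|^2)$ such vertices. Cauchy–Schwarz gives the energy bound, and Hoffman–Wielandt also gives the trace bound. ■

### 4.2. Approximate Right Multiplications

The map $\Phi(Y)=\sum_cK_cYK_c^\dagger$ sends operators on $H_1$ to operators on $H_2$ and preserves Hermiticity. So it has Hermitian orthonormal singular vectors, with $\Phi u_l=\sigma_lv_l$ and $\sigma_l>0$. For maps $Y$ on $H$, put $\Psi Y=\Phi^*Y_2\oplus\Phi Y_1$. Then $\mathcal E(Y)=\langle Y,(1-\Psi)Y\rangle$, so $\sigma_l\le1$. Writing $\Phi=\sum_cK_c\otimes\overline{K_c}$ shows that

$$\operatorname{def}=\Big(\|T\|^2-\sum_l\sigma_l^2\Big)+\sum_l(\sigma_l^2-\sigma_l^4). \tag{6}$$

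Both terms are nonnegative. For the first, the Gram matrix of the $K_c$ is at most $1$, has trace $\|T\|^2$, and has squared norm $\sum\sigma_l^2$. Define

$$w_l=\sigma_l(u_l\oplus v_l),\qquad\Omega=\sum_lw_l^2,\qquad D=(\rho-\Omega)+\sum_l\Gamma(w_l)+\tfrac12\sum_l\mathcal E(w_l)w_l^2 .$$

The operator $D$ records where in $H$ the defect is located.

**Lemma 6 (Approximate Commutant)**

*(i) $\Omega\le\rho$, $\sum_l\mathcal E(w_l)\le2\operatorname{def}$, $\operatorname{Tr}\rho(1-\Omega)\le4\operatorname{def}$, $D\ge0$, and $\operatorname{Tr}D\lesssim\operatorname{def}$.*

*(ii) Every $Y$ on $H$ satisfies $\|Y\|^2-2\mathcal E(Y)\le\frac12\sum_l|\langle w_l,Y\rangle|^2\le\|Y\|^2$.*

*(iii) Every map $X$ from a module into $H$ satisfies*
$$\sum_l\mathcal E(w_lX)+\operatorname{Tr}((1-\Omega)XX^\dagger)\lesssim\mathcal E(X)+\operatorname{Tr}(DXX^\dagger).$$

**Proof** Summing over any orthonormal basis of operators $Y$ on $H_2$,

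$$\Omega_1=\sum_Y\Phi^*(Y)\Phi^*(Y)^\dagger=\sum_{c,c'}\operatorname{Tr}(K_cK_{c'}^\dagger)K_c^\dagger K_{c'}\le\rho_1 .$$

Likewise $\Omega_2\le\rho_2$. By (6), $\operatorname{Tr}(\rho-\Omega)\le2\operatorname{def}$ and $\sum\mathcal E(w_l)=2\sum\sigma_l^2(1-\sigma_l)\le2\operatorname{def}$. Also

$$\operatorname{Tr}\rho(1-\Omega)=\operatorname{Tr}(\rho-\Omega)+\operatorname{Tr}(1-\rho)\Omega,$$

and the last term is at most $\sum\mathcal E(w_l)$. This proves (i).

The middle quantity in (ii) is $\langle Y,\Psi_+^2Y\rangle$, where $\Psi_+$ is the positive part of $\Psi$. Use $2x-1\le x_+^2\le1$ on $[-1,1]$.

For (iii), apply Lemma 5(i) to the contractive block column $(w_l)$, and write $1-\Omega=(1-\rho)+(\rho-\Omega)$. ■

**Lemma 7 (Smoothing)** *Let $q$ be a projection on $H$, and put $e=\mathcal E(q)+\operatorname{Tr}Dq$. There is $0\le X\le1$ with*

$$\mathcal E(X)\lesssim\operatorname{Tr}Dq,\qquad\|X-q\|^2\lesssim e,\qquad\operatorname{rank}X\le\operatorname{Tr}q+O(e).$$

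**Proof** The matrix $\mu_{ll'}=\frac12\langle w_l,qw_{l'}\rangle$ satisfies $0\le\mu\le1$. Let $Y$ be the block row $(w_l)$ multiplied on the right by $\mu^{1/2}\otimes1$. It is a contraction. Put $S=YY^\dagger=\sum\mu_{ll'}w_lw_{l'}$.

The $w_l$ are orthogonal eigenvectors of $\Psi$, so $\mathcal E(Y)=\sum\mu_{ll}\mathcal E(w_l)\le\operatorname{Tr}Dq$. Lemma 5(i) gives $\mathcal E(S)\le4\operatorname{Tr}Dq$. Next, $\operatorname{Tr}S\le2\operatorname{Tr}\mu\le\operatorname{Tr}q$, while Lemma 6(ii) and (iii) give

$$\operatorname{Tr}qS=\tfrac12\sum_{l,l'}|\langle w_l,qw_{l'}\rangle|^2\ge\operatorname{Tr}q\Omega-2\sum_l\mathcal E(qw_l)\ge\operatorname{Tr}q-O(e).$$

Hence $\|S-q\|^2\lesssim e$. Take $X=(2S-1)_+$. Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm, so $\|X-q\|\le2\|S-q\|$. The other two claims follow from Lemma 5(ii) and Hoffman–Wielandt. ■

**Lemma 8 (Perturbation of the Defect)** *If $\tilde T$ is contractive and has the same shape as $T$, then*

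$$\operatorname{def}(\tilde T)\lesssim\operatorname{def}(T)+\|T-\tilde T\|^2+\big|\|T\|^2-\|\tilde T\|^2\big| .$$

**Proof** Mark the objects of $\tilde T$ with tildes. By the upper bound in Lemma 6(ii) and $x_+^4\ge4x-3$,

$$\sum\tilde\sigma_l^4=\operatorname{Tr}\tilde\Psi_+^4\ge\tfrac12\sum\langle w_l,\tilde\Psi_+^4w_l\rangle\ge\sum\sigma_l^2-2\sum\tilde{\mathcal E}(w_l).$$

By (6), it remains to bound the last sum. Since $\Omega\le1$, we have $\sum\tilde{\mathcal E}_0(w_l)\lesssim\operatorname{def}+\|T-\tilde T\|^2$. The rest of the sum is

$$\operatorname{Tr}\Omega-\operatorname{Tr}\tilde\rho+\operatorname{Tr}\tilde\rho(1-\Omega)\le2(\|T\|^2-\|\tilde T\|^2)+2\operatorname{Tr}\rho(1-\Omega)+4\|T-\tilde T\|^2 .$$

Apply Lemma 6(i). ■

## 5. Structure under Small Defect

### 5.1. From Irreducible Modules to Matrix Blocks

We say that modules $F_s$ have **gap** $g>0$ if $\mathcal E(X)\ge g\|X\|^2$ for every $X:F_s\to F_t$ with $s\ne t$, and for every traceless $X:F_s\to F_s$. This is a quantitative form of Schur's lemma. The next lemma shows that such a module, if it approximately occurs in a multiple of $H$, generates a whole matrix block of $T$.

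**Lemma 9 (Assembly)** *Let $p_s$ be finitely many nonzero projections on modules $\mathbb C^{k_s}\otimes H$, whose ranges $F_s$ have gap $g$. Let $d_s=\max_i\operatorname{Tr}p_{s,i}$, and let $\pi_s$ be the partial trace of $p_s$ over $\mathbb C^{k_s}$. Then, with a constant depending only on $g$,*

$$\operatorname{err}(\mathbf d)\lesssim e:=\sum_sd_s\big(\mathcal E(p_s)+\operatorname{Tr}D\pi_s\big).$$

**Proof** Put $m=m(\mathbf d)$ and $r_s=\frac12\operatorname{Tr}p_s\le d_s$. By (5), $\sum r_s^2\ge m-e$. The components $\iota_{si}:F_s\to H$ of the inclusion satisfy

$$\sum_i\iota_{si}^\dagger\iota_{si}=1,\qquad\sum_i\iota_{si}\iota_{si}^\dagger=\pi_s,\qquad\sum_i\mathcal E(\iota_{si})=\mathcal E(p_s).$$

*1. Generating copies.* Let $J:\bigoplus_{s,l,i}F_s\to H$ have the blocks $\sqrt{r_s}\,w_l\iota_{si}$. By Lemma 6(iii),

$$\mathcal E(J)\lesssim e,\qquad\|J\|^2\ge2m-O(e).$$

Let $\mathbb E$ be the trace-preserving conditional expectation onto the operators $\bigoplus_sa_s\otimes1_{F_s}$, where $a_s$ acts on the index $(l,i)$. The $s$-component of $\mathbb E(J^\dagger J)$ is half the Gram matrix of the maps $w_l\iota_{si}$. Its trace is at most $r_s$. Its operator norm is at most $1$, because Lemma 6(ii) gives

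$$\tfrac12\sum_{l,i}|\langle w_l\iota_{si},Y\rangle|^2\le\sum_i\|Y\iota_{si}^\dagger\|^2=\|Y\|^2 .$$

Put $S=\mathbb E|J|=\bigoplus a_s\otimes1$. Since $S^2\le\mathbb E(J^\dagger J)$, we have $0\le a_s\le1$ and $\operatorname{Tr}a_s^2\le d_s$. In particular, $\mathcal E(S)=\sum_s\operatorname{Tr}(a_s^2)\,\mathcal E(p_s)\le e$.

*2. Orthogonality.* The gap applies to every block of $|J|-S$. With Lemma 5(ii), this gives $\||J|-S\|^2\lesssim e$. Write $J=V|J|$ with $V$ a partial isometry. Then $\|J-VS\|^2\lesssim e$, so $\mathcal E(VS)\lesssim e$. Also $\langle J,VS\rangle=\|S\|^2$, and hence

$$\|VS\|^2\ge2\|S\|^2-\|J\|^2=\|J\|^2-2\||J|-S\|^2\ge2m-O(e).$$

Diagonalize $a_s$, with eigenvalues $\alpha_{sj}$, and let $V_{sj}:F_s\to H$ be the corresponding blocks of $V$. Put $b_{sj}=\frac12(\|V_{sj}\|^2-\mathcal E(V_{sj}))$. We have shown that $\sum\alpha_{sj}^2b_{sj}\ge m-O(e)$. Since $\alpha_{sj}^2\le1$ and $\sum_j\alpha_{sj}^2\le d_s$, we can keep at most $d_s$ indices $j$ for each $s$ so that $\sum_{\rm kept}b_{sj}\ge m-O(e)$. Renumber them from $1$.

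*3. The tensor.* Let $K_c^s$ be the maps of $F_s$, written in orthonormal bases $\xi_i$ of $F_{s,1}$ and $\zeta_k$ of $F_{s,2}$. Define

$$U_1e_{sij}=\overline{V_{sj}\xi_i},\qquad U_2e_{sjk}=V_{sj}\zeta_k,\qquad Ye_{ski}=\sqrt{d_s}\,\big((K_c^s)_{ki}\big)_c ,$$

with value zero at unused indices. Then $U_1$ and $U_2$ are contractions, $\|Y\|^2\le m$, and

$$\sum_{\rm kept}b_{sj}=\Re\langle T,(U_1\otimes U_2\otimes Y)M_{\mathbf d}\rangle .$$

As a function of $Y$, the right side is $\Re\langle U_3,Y\rangle$. Here $U_3$ is the third flattening of $T$ times the adjoint of the third flattening of $(U_1\otimes U_2\otimes1)M_{\mathbf d}$, so it is a contraction. Substituting $U_3$ for $Y$ gives the value

$$\|U_3\|^2\ge2\Re\langle U_3,Y\rangle-\|Y\|^2\ge m-O(e).\qquad■$$

### 5.2. Finding One Block

**Proposition 10 (One Block)** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $T\ne0$ is contractive and $\operatorname{def}\le\varepsilon\|T\|^2$, then $\operatorname{err}((d))\le\eta d^2$ for some integer $d\ge1$.*

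**Proof** We choose, in this order, a small absolute constant $\kappa\le\frac1{100}$, a small $\eta_1\le\kappa/2$ depending on $\eta$, a small $t\le1$, a large $L\ge1$, and a small $\varepsilon$.

Let $P=\mathbf 1[\rho\ge\frac12]$. By Lemma 6(i), $\operatorname{Tr}|P-\rho|\le2\operatorname{Tr}\rho(1-\rho)\le8\operatorname{def}$. Since $\operatorname{Tr}\rho=2\|T\|^2$, it follows that $\operatorname{Tr}P\ge\|T\|^2$ and, by (5), that $\mathcal E(P)\le24\operatorname{def}$.

*1. Greedy selection.* Start with $G_0=0$. At step $j$, define for Hermitian $X$

$$\operatorname{cost}_j(X)=\mathcal E(X)+\operatorname{Tr}\big((G_{j-1}+LD)X^2\big).$$

Choose a nonzero projection $q_j$ of least rank subject to $\operatorname{cost}_j(q_j)\le\kappa\operatorname{Tr}q_j$. Let $X_j$ be given by Lemma 7, and put $G_j=G_{j-1}+X_j^2$. For $\kappa$ small enough,

$$\operatorname{rank}X_j\le\tfrac32\operatorname{Tr}q_j,\qquad\|X_j-q_j\|\le\tfrac1{10}\|q_j\|,\qquad\mathcal E(X_j)\lesssim L^{-1}\operatorname{Tr}q_j .$$

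Stop at the first $k$ for which $\nu:=\sum_{j\le k}\operatorname{Tr}q_j\ge\kappa\|T\|^2/100$.

Until then a candidate exists. Indeed, the projection $q$ onto $\operatorname{ran}P\cap\ker G_{j-1}$ has $\|P-q\|^2\le0.015\kappa\|T\|^2$. So $\operatorname{Tr}q\ge\frac12\|T\|^2$, while $\operatorname{cost}_j(q)\le(0.06\kappa+O(L\varepsilon))\|T\|^2$.

*2. Orthogonalization.* Let $Y:H^{\oplus k}\to H\oplus H^{\oplus k}$ send $(\xi_j)$ to $(\sum_jX_j\xi_j,\ \sqrt t\,(\xi_j))$. Write $Y=QU$, with $Q$ an isometry and $U$ block upper triangular. Then $\|U^{-1}\|_\infty\le t^{-1/2}$. Let $\Pi_j$ project onto the range of the $j$th block column of $Q$, and put $\Pi_{k+1}=1-QQ^\dagger$. For $j\le k$, let $Z_j\ge0$ be the square root of the compression of $\Pi_j$ to the first summand $H$.

The compression of $\Pi_1+\dots+\Pi_j$ is $G_j(t+G_j)^{-1}$. Therefore

$$Z_j^2=t(t+G_{j-1})^{-1}-t(t+G_j)^{-1},\qquad\operatorname{rank}Z_j\le\operatorname{rank}X_j,\qquad\sum_jZ_j^2\le1 .$$

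We need three estimates.

First, the $Z_j$ are large. Put $R_j=(1+G_{j-1})^{-1}$. Then $\|(1-R_j)q_j\|^2\le\operatorname{Tr}G_{j-1}q_j\le\kappa\|q_j\|^2$, so $\|R_jX_j\|\ge0.8\|q_j\|$. Telescoping with the Woodbury identity,

$$\sum_j\|Z_j\|^2\ge\operatorname{Tr}G_k(1+G_k)^{-1}=\sum_j\operatorname{Tr}R_jX_j(1+X_jR_jX_j)^{-1}X_jR_j\ge\nu/4 .$$

Second, they avoid earlier choices. A vector $(\xi,\zeta)$ in the range of $\Pi_j$ satisfies $X_i\xi=-\sqrt t\,\zeta_i$ for $i<j$. Thus $\langle\xi,G_{j-1}\xi\rangle\le t\|\zeta\|^2$. So $\Pi_j(G_{j-1}\oplus0)\Pi_j$ has norm at most $t$ and rank at most $\operatorname{rank}Z_j$, which gives $\operatorname{Tr}G_{j-1}Z_j^2\le t\operatorname{rank}Z_j$.

Third, they have little energy. Put $B_c=[\hat K_c,Y]U^{-1}$. Then $\hat K_cQ=B_c+Q(U\hat K_cU^{-1})$, and the matrix in parentheses is block upper triangular. Hence

$$\sum_{i>j}\|\Pi_i\hat K_c\Pi_j\|^2\le\|B_c\|^2 .$$

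Since $\hat K_c$ is Hermitian, the same bound holds for $i<j$. With Lemma 5(ii), we get

$$\sum_j\mathcal E_0(Z_j)\le2\sum_j\mathcal E_0(\Pi_j)\lesssim t^{-1}\sum_j\mathcal E(X_j).$$

Also $\sum_j\operatorname{Tr}(1-\rho)Z_j^2\le t^{-1}\operatorname{Tr}(1-\rho)G_k\le t^{-1}\sum_j\mathcal E(X_j)$.

Together with $\operatorname{Tr}D\lesssim\varepsilon\nu$, these estimates give

$$\sum_j\operatorname{cost}_j(Z_j)\lesssim\Big(t+\frac1{tL}+L\varepsilon\Big)\sum_j\|Z_j\|^2 .$$

We can make the factor as small as we wish. By Lemma 5(iii), some $Z_j$ then has a nonzero spectral projection $p'$ with $\operatorname{cost}_j(p')\le\eta_1\operatorname{Tr}p'$ and $\operatorname{Tr}p'\le\frac32\operatorname{Tr}q_j$.

*3. The gap.* Choose a nonzero projection $p\le p'$ minimizing $\operatorname{cost}_j(p)/\operatorname{Tr}p$, and let $F$ be its range. Let $0\ne q\le p$ be a projection with $\operatorname{Tr}q\le\frac12\operatorname{Tr}p$. Its rank is less than that of $q_j$, so $\operatorname{cost}_j(q)>\kappa\operatorname{Tr}q$. Computing $\mathcal E_0$ in the module $F$, and using the minimality of $p$,

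$$2\mathcal E_0(q)=\operatorname{cost}_j(q)+\operatorname{cost}_j(p-q)-\operatorname{cost}_j(p)\ge(\kappa-\eta_1)\operatorname{Tr}q\ge\tfrac\kappa2\operatorname{Tr}q .$$

Now use Cheeger's argument. Let $X$ be traceless and Hermitian on $F$, with median eigenvalue $x$. The operators $X_\pm=(X-x)_\pm$ have rank at most $\frac12\operatorname{Tr}p$. Lemma 5(ii) and (iii) give $\mathcal E_0(X)\ge\mathcal E_0(X_\pm)\ge\frac{\kappa^2}{32}\|X_\pm\|^2$. Thus $\mathcal E(X)\ge\frac{\kappa^2}{64}\|X\|^2$. Energy is additive over Hermitian and skew-Hermitian parts, so $F$ has the absolute gap $\kappa^2/64$.

Lemma 9 gives $\operatorname{err}((d))\lesssim d\operatorname{cost}_j(p)\le2\eta_1d^2$. Choose $\eta_1$ accordingly. ■

### 5.3. Error Reduction

Adding blocks one at a time would accumulate a fixed relative error. The next result brings that error back toward the defect.

**Proposition 11 (Error Reduction)** *There is an absolute $C_1\ge1$ such that every list $\mathbf d$ has a list $\mathbf d'$ with*

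$$\operatorname{err}(\mathbf d')\le C_1\operatorname{def}+\tfrac12\operatorname{err}(\mathbf d),\qquad m(\mathbf d')\ge m(\mathbf d)-C_1(\operatorname{def}+\operatorname{err}(\mathbf d)).$$

**Proof** Write $\operatorname{err}=\operatorname{err}(\mathbf d)$. Pad $T$ so that the optimal $U_i$ are isometries, and let $M_s$ be the image of the $s$th block of $M_{\mathbf d}$.

*1. Diagonal copies.* Define isometries $\iota_{sj}:\mathbb C^{d_s}\oplus\mathbb C^{d_s}\to H$ by $e_i\mapsto\overline{U_1e_{sij}}$ on the first summand and $e_k\mapsto U_2e_{sjk}$ on the second. Their ranges are orthogonal. Let $P_s$ be the range projection of the isometry $d_s^{-1/2}\sum_je_j\otimes\iota_{sj}$ into $\mathbb C^{d_s}\otimes H$. Its entries are $d_s^{-1}\iota_{sj}\iota_{sj'}^\dagger$.

The array $d_s^{-1/2}(U_3e_{ski})_c$ has squared norm $d_s$. Its real inner product with the compressions of the $K_c$ to the range of $P_s$ is $d_s^{-1}\Re\langle T,M_s\rangle$. By (5) and $\|x\|^2\ge2\Re\langle x,y\rangle-\|y\|^2$,

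$$\sum_sd_s\mathcal E(P_s)\le4\sum_s(d_s^2-\Re\langle T,M_s\rangle)=4\operatorname{err}.$$

*2. Smoothing.* Apply $\Phi$ entrywise, and put $X_s=\Phi^*\Phi P_{s,1}\oplus\Phi P_{s,1}$. Both $\|\Phi P_{s,1}-P_{s,2}\|^2$ and $\|\Phi^*P_{s,2}-P_{s,1}\|^2$ are at most $\mathcal E(P_s)$. Hence $\|X_s-P_s\|^2\le5\mathcal E(P_s)$.

The entries of all the matrices $\sqrt{d_s}P_{s,1}$ form an orthonormal system, and $\mathcal E(\Phi^*\Phi Y\oplus\Phi Y)=\|\Phi Y\|^2-\|\Phi^*\Phi Y\|^2$. Therefore

$$\sum_sd_s\mathcal E(X_s)\le\sum_l(\sigma_l^2-\sigma_l^4)\le\operatorname{def}.$$

The maps $\Phi$ and $\Phi^*$ are completely positive, subunital and trace non-increasing. In particular $X_s\ge0$, and Lemma 5(iv) gives projections $p_s\le X_s/0.95$. Put $d_s'=\max_i\operatorname{Tr}p_{s,i}$, and let $\pi_s$ be the partial trace of $p_s$. Then

$$\sum d_s\mathcal E(p_s)\lesssim\operatorname{def}+\sqrt{\operatorname{def}\cdot\operatorname{err}},\qquad\sum d_s|d_s'-d_s|\lesssim\operatorname{err}, \tag{7}$$

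$$d_s'\le d_s/0.95,\qquad\sum d_s\pi_s\le1/0.95. \tag{8}$$

Discard $s$ if $\operatorname{Tr}p_s<d_s$ or $\mathcal E(p_s)>d_s/100$. By Lemma 5(iv) and (7), the discarded indices have $\sum d_s^2\lesssim\operatorname{def}+\operatorname{err}$. The remaining $d_s'$ form a list $\mathbf d'$ with the required dimension.

*3. The gap.* Let $F_s$ be the range of a remaining $p_s$. Let $K_c^s$ be its maps and $B_s$ their Gram matrix. For $K_x=\sum_cx_cK_c$ we have $\langle x,B_sx\rangle\le\operatorname{Tr}(K_x^\dagger K_x\pi_{s,1})$ and $\|K_x\|\le\|x\|$. So (8) gives $\sum_td_tB_t\le1/0.95$ and $\operatorname{Tr}B_s\le d_s/0.95$. Hence

$$\sum_td_t\operatorname{Tr}(B_sB_t)\le1.11\,d_s. \tag{9}$$

The map $\Phi_{st}(Y)=\sum_cK_c^tYK_c^{s\dagger}$ has squared Frobenius norm $\operatorname{Tr}(B_sB_t)$. On maps $F_s\to F_t$, each eigenvalue of $\mathcal E$ is $1$ or $1\pm\sigma$, where $\sigma$ is a singular value of $\Phi_{st}$.

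Testing on the identity shows that $\Phi_{ss}$ has a singular value at least $0.99$. By (9), its other singular values are below $\frac12$. So are all singular values of $\Phi_{st}$ when $t\ne s$ and $d_t\ge d_s$, and by symmetry whenever $t\ne s$. This gives the gap between distinct modules. A traceless unit vector $X$ on $F_s$ is orthogonal to the identity. So $\mathcal E(X)+\frac1{100}$ is at least the sum of the two lowest eigenvalues of $\mathcal E$, which is at least $\frac12$. Thus the $F_s$ have gap $\frac13$.

Lemma 9, (7) and (8) give $\operatorname{err}(\mathbf d')\lesssim\operatorname{def}+\sqrt{\operatorname{def}\cdot\operatorname{err}}$. Apply AM–GM. ■

### 5.4. Proofs of the Main Theorems

**Proof of Theorem 2** Put $\eta=1/(4C_1)$, and choose $\mathbf d$ maximizing $\eta\,m(\mathbf d)-\operatorname{err}(\mathbf d)$. A maximizer exists: the empty list has value zero, and a nonnegative value forces $(1-\eta)m\le\|T\|\sqrt m$. Write $m$ and $\operatorname{err}$ for its dimension and error. Comparison with the list from Proposition 11 gives

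$$\operatorname{err}\le C_1\operatorname{def}+\tfrac12\operatorname{err}+\tfrac14(\operatorname{def}+\operatorname{err}),$$

so $\operatorname{err}\lesssim\operatorname{def}$.

Pad $T$ so that the optimal $U_i$ are isometries. Let $M$ be the image of $M_{\mathbf d}$, and let $z_i=U_iU_i^\dagger$ act on the $i$th index. Contractivity gives $\|z_iT\|^2\le m$, so $\|z_i(T-M)\|^2\le2\operatorname{err}$. Define

$$T'=(1-z_1)(1-z_2)(1-z_3)T,\qquad\tilde T=M+T'.$$

The tensor $\tilde T$ is a direct sum of contractive tensors, and

$$\|T-\tilde T\|^2\le6\operatorname{err},\qquad\|T\|^2-\|\tilde T\|^2=\|T-\tilde T\|^2-2\operatorname{err}.$$

By Lemma 8, $\operatorname{def}(T')=\operatorname{def}(\tilde T)\lesssim\operatorname{def}$.

Let $\varepsilon$ be the absolute constant that Proposition 10 assigns to $\eta/2$. Suppose that $\operatorname{def}(T')<\varepsilon\|T'\|^2$. Then $T'$ has a block of size $d$ with error at most $\eta d^2/2$. Its three contractions may be taken to map into the ranges of $1-z_i$. Appending it to $\mathbf d$ raises $\eta m-\operatorname{err}$ by at least $\eta d^2/2$, a contradiction. Hence $\|T'\|^2\lesssim\operatorname{def}$, and

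$$\operatorname{dist}(T)^2\le\|T-M\|^2=\|T'\|^2+\|T-\tilde T\|^2\lesssim\operatorname{def}.\qquad■$$

**Proof of Theorem 1** *Part (c).* The lower bound is Theorem 2. For the upper bound, apply Lemma 8 to pass from the nearest $M_{\mathbf d}$, whose defect is zero, to $T$, and use (1).

For the other parts, write $\mathcal H(\Theta)=3n^2h^4$. When $h>0$, let $\Theta'=\Theta/(h\sqrt n)$. Then $\mathcal H(\Theta')=3$ and $f(\Theta')=f(\Theta)/(h^3n^{3/2})$.

*Part (a).* If $f(\Theta)=\delta$, then (3) gives $h\ge1$. Proposition 4 applies to $\Theta'$ with $\varepsilon=1-h^{-3}\le h^4-1$. By (c), $\Delta\lesssim\mathcal H(\Theta)-3n^2$.

If the floor is attained, then $\Delta=0$. So $m(\mathbf d)=n$ by (1), and $T=(U_1\otimes U_2\otimes U_3)M_{\mathbf d}$ with contractions $U_i$. Both tensors have flattenings with orthonormal rows, which forces the $U_i$ to be unitary. The converse is in Appendix A.

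*Part (b).* Put $x=\Re\langle\delta,f(\Theta)\rangle/n^2$ and $y=\|f(\Theta)-x\delta\|^2/n^2$. By (3), $|x|\le h^3$. Since $\mathcal L_\lambda/n^2=(1-x)^2+y+3\lambda h^4$, the excess $e=\mathcal L_\lambda/n^2-\ell_\lambda$ satisfies

$$e\ge y+3\lambda(h^4-|x|^{4/3}).$$

If $e\ge\lambda$, the lower bound follows from $\Delta\le n^2$. Otherwise $\ell_\lambda\le3\lambda$ gives $(1-x)^2\le0.4$, so $h^3\ge x\ge\frac13$. Then

$$1-\frac x{h^3}\lesssim\frac e\lambda,\qquad\frac{\|nf(\Theta')-T\|^2}n=\Big(1-\frac x{h^3}\Big)^2+\frac y{h^6}\lesssim\frac e\lambda .$$

Proposition 4 and (c) give $\lambda\Delta\lesssim en^2$. The upper bound is in Appendix A. ■

## 6. Conclusion and Future Work

On balanced targets, the bias of HyperCube is toward semisimple associative algebras. Groups appear because they are the examples that can be written as Latin squares. The role that Huh and Jeong proposed for alignment holds quantitatively near the floor: the equations (4), together with a good fit, force the target close to an algebra. The defect can be computed in $O(n^6)$ arithmetic operations. So for fixed $\lambda\le1/10$ and unrestricted width, the excess of the global optimum of this nonconvex problem can be estimated within a constant factor without training.

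These results concern values of the objective on fully observed targets. They do not address arbitrary stationary points or the dynamics of gradient descent, and the constants are not optimized. It would be useful to find the nearby algebra efficiently, and to identify the corresponding floor for unbalanced targets, where non-semisimple algebras can occur.

## References

Vadim Alekseev, Jihao Liu, and Andreas Thom. Spectral gap, internality of relative commutants, and non-hyperlinear groups. arXiv:2609.37761, 2026.

Ariyadasa Aluthge. On $p$-hyponormal operators for $0<p<1$. *Integral Equations and Operator Theory*, 13, 1990.

Jöran Bergh and Jörgen Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

Alain Connes. Classification of injective factors. *Annals of Mathematics*, 104, 1976.

W. T. Gowers and Omid Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sbornik: Mathematics*, 208, 2017.

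W. T. Gowers and Jason Long. Partial associativity and rough approximate groups. *Geometric and Functional Analysis*, 30, 2020. arXiv:1904.08732.

Dongsung Huh. Discovering group structures via unitary representation learning. In *International Conference on Learning Representations*, 2025.

Dongsung Huh, Lior Horesh, and Halyun Jeong. Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization. arXiv:2511.23152, 2025 (revised version).

Dongsung Huh and Halyun Jeong. Theoretical analysis of HyperCube objective for group representation learning. Manuscript.

Alexei Kitaev. Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434, version of February 2025.

Gábor Kun. On sofic approximations of property (T) groups. arXiv preprint, 2016.

## Appendix A. Attainment by the Regular Representation

This appendix supplies the factorizations used in Theorem 1.

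**Lemma 12 (Regular Factorization)** *Let $\mathbf d$ be nonempty, let $m=m(\mathbf d)$, and let $U_1,U_2,U_3:\mathbb C^m\to\mathbb C^n$ be contractions. There is $\Theta$ of width $m$ with $f(\Theta)=\sqrt m\,(U_1\otimes U_2\otimes U_3)M_{\mathbf d}$ and $\mathcal H(\Theta)\le3m^2$.*

**Proof** Let the algebra act on itself by left multiplication, with matrix units $E_{ij}^s$. Then $\tau(E_{ii}^s)=d_s/m$. The matrices $g_{(s,i,j)}=\sqrt{m/d_s}\,E_{ij}^s$ satisfy

$$\tau(g_xg_yg_z)=\sqrt m\,(M_{\mathbf d})_{xyz},\qquad\sum_xg_x^\dagger g_x=m\cdot1 .$$

Hence $\mathcal H(g,g,g)=3m^2$. Apply $U_1,U_2,U_3$ to the indices of the three families. This gives the stated output and does not increase $\mathcal H$. ■

Taking $m=n$ and unitary $U_i$ completes Theorem 1(a).

For the upper bound in Theorem 1(b), take the list and contractions that realize $\operatorname{dist}(T)$. By (1), $m\le2n$. Let $x\in[0,1]$ attain $\ell_\lambda$, and multiply the factors from Lemma 12 by $x^{1/3}$. If the list is empty, take $\Theta=0$. Since $m-\operatorname{err}(\mathbf d)=\frac12(n+m-\operatorname{dist}(T)^2)$,

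$$\mathcal L_\lambda\le n^2-x\sqrt{nm}\,\big(n+m-\operatorname{dist}(T)^2\big)+x^2m^2+3\lambda x^{4/3}m^2 .$$

By (1), the right side is $\ell_\lambda n^2+O(n\operatorname{dist}(T)^2)=\ell_\lambda n^2+O(\Delta)$. ■
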